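# Tight Communication Bounds for Decentralized Local SGD over Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents minimizes a smooth, strongly convex function with condition number $\kappa$, using $T$ noisy gradients per agent. We ask how many communication rounds Decentralized Local SGD needs to reach error $O(1/(nT))$ when its step-sizes, communication times and mixing weights are all chosen optimally. Our main result is a lower bound of $\Omega(\kappa n\log^2 n)$ rounds on the path and the ring, valid even for nonsymmetric, time-varying weights. A multiscale schedule shows that $O(\kappa n\log^2 n)$ rounds suffice on every connected graph. On every vertex-transitive graph of diameter $D$, the answer is $\Theta(\kappa(n+D\log^2D))$. The lower bound rests on an entropy inequality for the probability that two independent random walks cross and then cross back. The same inequality shows that the least steady-state disagreement of noisy average consensus on a path of $n=2^K$ nodes is $\Theta(\log^2 n)$.

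## 1 Introduction

Stochastic Gradient Descent (SGD) minimizes a strongly convex function with error $O(1/T)$ after $T$ steps. If $n$ agents average their iterates after every step, the error becomes $O(1/(nT))$. This gain is called *linear speedup*. Local SGD tries to retain it while averaging only occasionally. In Decentralized Local SGD, each agent can average only with its neighbors in a graph.

Qin, Etesami and Uribe (2020) proved that the number of rounds needed for linear speedup does not depend on $T$. Their bound is $O(\kappa n/(1-\rho^2))$, where $1-\rho$ is the spectral gap of a fixed symmetric mixing matrix. On a path this is $O(\kappa n^3)$, yet their experiments on paths showed linear speedup with $2n$ rounds. This raises the question of what a sparse network really costs. Can $O(\kappa n)$ rounds suffice on every graph if the algorithm is tuned well?

We show that they cannot, and that the worst graphs cost an additional factor of exactly $\Theta(\log^2n)$.

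### 1.1 Related Work

Spiridonoff et al. (2021) obtained linear speedup with $O(\kappa n)$ rounds of global averaging. Koloskova et al. (2020) analyzed time-varying weights through a worst-case contraction factor. Vogels et al. (2022) and Takezawa et al. (2026) gave upper bounds involving the whole spectrum of a fixed matrix. Our convergence proof uses a time-varying form of the weighted norm of Vogels et al. Our upper bound for fixed weights is a version, with rounds independent of $T$, of the eigenvalue-sum bound of Takezawa et al. Our schedule combines multi-level averaging, as in hierarchical SGD (Wang et al., 2022), with exact averaging on trees (Hendrickx et al., 2014).

Woodworth et al. (2020) and Glasgow et al. (2022) proved lower bounds for Local SGD with constant step-size and global averaging. We use their idea that a jump in curvature turns noise into bias. Our telescoping over dyadic time scales is inspired by Markov convexity (Lee et al., 2009). Our use of conditionally independent copies follows the entropy method for counting subgraphs (Li and Szegedy, 2011). Noisy consensus with time-invariant weights was studied by Xiao et al. (2007) and Bamieh et al. (2012).

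Our bounds concern Decentralized Local SGD itself. Oracle complexity over all algorithms is a different question (Woodworth et al., 2021; Tyurin and Richtárik, 2024), and methods that accumulate large minibatches at a frozen point can use fewer rounds.

### 1.2 Contributions and Organization

We obtain the following numbers of rounds for linear speedup.

| Network and weights | Rounds |
|---|---|
| Path or ring, best fixed symmetric matrix | $\Theta(\kappa n^2)$ |
| Path or ring, best weights | $\Theta(\kappa n\log^2n)$ |
| Any connected graph, best weights | $\Omega(\kappa n)$ and $O(\kappa n\log^2n)$ |
| Any vertex-transitive graph, best weights | $\Theta(\kappa(n+D\log^2D))$ |

Section 2 gives the model, Section 3 the main results, and Section 4 concluding remarks. Section 5 contains the deferred proofs.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The relation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$, and the constants in $\Theta(\cdot)$ are also absolute. The matrix $J$ averages all coordinates. Logarithms are natural unless marked otherwise.

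## 2 Problem Formulation

Let $\mathcal G$ be a connected undirected graph on $[n]$ with diameter $D$. Its *bandwidth* $b$ is the least integer for which the nodes can be numbered so that $|i-j|\le b$ on every edge. We fix such a numbering. The path has $b=1$ and the ring has $b=2$. A *mixing matrix* is a nonnegative matrix $W$ with unit row sums such that $W(i,j)=0$ unless $i=j$ or $\{i,j\}$ is an edge.

**Assumption 1.** $F:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth, with minimizer $x^*$ and $\kappa=L/\mu$. The starting point satisfies $\|x^0-x^*\|\le\Delta$.

**Assumption 2.** Agent $i$ observes $g_i^t=\nabla F(x_i^t)+\epsilon_i^t$. Given the past, the errors are independent and centered, with $\mathbb E\|\epsilon_i^t\|^2\le c\|\nabla F(x_i^t)\|^2+\sigma^2$.

**Algorithm 1 (Decentralized Local SGD).** Start from $x_i^0=x^0$. For $t=0,\dots,T-1$, set
$$x_i^{t+1}=\sum_jW_t(i,j)\,(x_j^t-\eta_tg_j^t).$$
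Output $\hat x=\sum_i\pi_T(i)x_i^T$.

A *schedule* is a deterministic choice of step-sizes $\eta_t\in[0,1/L]$, mixing matrices $W_t$, and a probability vector $\pi_T$. It may depend on $\mathcal G$, $T$ and all the constants above. It uses $R=|\{t:W_t\ne I\}|$ *rounds*. We call it *balanced* if every $W_t$ is doubly stochastic and $\pi_T$ is uniform. A balanced schedule has *fixed weights* if $W_t\in\{I,W\}$ for a single symmetric $W$. The last class contains the schedules of Qin et al.

Fix $\sigma,\Delta>0$. A schedule has *speedup* $s$ if, on every instance,
$$\mathbb E\|\hat x-x^*\|^2\le\frac{\sigma^2}{\mu^2sT}.\tag{1}$$
Let $R^*(\mathcal G)$ be the least number of rounds that gives speedup $n/200$ for all sufficiently large $T$. Any constant larger than $200$ gives the same orders below. By smoothness, this speedup implies an optimality gap $O(L\sigma^2/(\mu^2nT))$, which is the rate of Qin et al.

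## 3 Main Results: Lower Bound and Matching Schedules

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\kappa\ge3$, $T\ge\kappa n$ and $\Delta\ge2\sigma/(\mu\sqrt T)$. Suppose a schedule has speedup $s\le n$. Put $s'=s$ if it is balanced, and $s'=s^2/n$ otherwise. If $s'\ge C_0$, then*
$$R\gtrsim\kappa\Big(s+\frac{s'\log^2s'}{b}\Big).$$
*If it has fixed weights, then also $R\gtrsim\kappa s^2/b^2$.*

On a path, $k$ rounds can spread one agent's noise over at most $2k+1$ agents. Summing the remaining variances explains one logarithm. The second appears because mixing at different distances competes for the same rounds.

For $u\le t$, define $\Phi_{t,u}=W_{t-1}\cdots W_u$ and $\pi_t=\pi_T\Phi_{T,t}$. Let $Z$ be the backward random walk with $Z_T\sim\pi_T$ and
$$\mathbb P(Z_t=j\mid Z_{t+1}=i)=W_t(i,j).$$
Thus $Z_t\sim\pi_t$. Write $\mathcal I(u,t)$ for the mutual information of $Z_u$ and $Z_t$.

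We say that times $t_1\le\dots\le t_m$ *span* $r$ rounds if $W_t\neq I$ for exactly $r$ indices $t\in[t_1,t_m)$. We will use the condition
$$\frac1m\sum_{a=1}^m\mathbb E\Big[\Big(\sum_{a'\le a}\|\Phi_{t_a,t_{a'}}(Z_{t_a},\cdot)\|^2\Big)^{1/2}\Big]\le\sqrt{\frac m\omega}.\tag{2}$$
It says that mixing reduces the variance of noise injected at these times by a factor $\omega$ at a typical agent.

The proof of Theorem 1 uses two lemmas, proved in Section 5.

**Lemma 1.** *Under the hypotheses of Theorem 1, there are times $t_1\le\dots\le t_m$ that span at most $16R/\kappa$ rounds, satisfy $\|\pi_{t_a}\|^2\le2048/s$, and satisfy (2) with $\omega=s/B$ for an absolute constant $B$.*

**Lemma 2.** *Suppose $t_1\le\dots\le t_m$ span $r$ rounds, satisfy (2), and satisfy $\|\pi_{t_a}\|^2\le h/n$ for all $a$. Then:*

1. *$r+1\gtrsim\omega$.*
2. *$br+2^K\gtrsim K^2\omega/h$ for every integer $K\ge1$ with $2^K\le\omega$.*
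3. *For fixed weights, $b\sqrt r+1\gtrsim\omega$.*

**Proof of Theorem 1.** Apply Lemma 2 to the times of Lemma 1. For a balanced schedule every $\pi_t$ is uniform, so take $h=1$. Otherwise take $h=2048n/s$. In both cases $\omega\ge\omega/h\gtrsim s'$.

Choose $K=\lfloor\log_2(\omega/h)\rfloor$. If $C_0$ is large, then $K\gtrsim\log s'$, and the terms $1$ and $2^K$ in Lemma 2 can be absorbed. The claims follow from $R\ge\kappa r/16$. ∎

We now turn to upper bounds. An *$s$-cycle of length $H$* is a sequence of doubly stochastic matrices $P_1,\dots,P_H$, each a possibly empty product of mixing matrices, such that
$$\chi(t,H+1)+\frac1H\sum_{u=t+1}^H\chi(t,u)\le\frac4s\quad\text{for all }t\in[H],\tag{3}$$
where $\chi(t,u)=\|P_{u-1}\cdots P_t\|_F^2/n$. Its *cost* is the total number of mixing matrices used.

**Theorem 2.** *Let $1\le s\le n$. Suppose that for every $s_0\in[1,s]$ and every $H\ge1$ there is an $s_0$-cycle of length $H$ and cost at most $\Lambda s_0$. If $T\ge18\kappa\Lambda s$, there is a schedule built from these cycles with $R\le9\kappa\Lambda s$ and*
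$$\frac1n\sum_i\mathbb E\|x_i^T-x^*\|^2\le\Big(\frac{36\kappa(1+c)}T\Big)^4\Delta^2+\frac{180\,\sigma^2}{\mu^2sT}.$$
*With uniform $\pi_T$, it therefore has speedup $s/200$ for all large $T$.*

The proof is in Section 5. We apply the theorem to two choices of weights.

### 3.1 Fixed Weights

For a symmetric mixing matrix $W$ with eigenvalues $\lambda_1=1$ and $|\lambda_i|<1$ for $i\ge2$, let $\mathcal K=\sum_{i\ge2}(1-\lambda_i^2)^{-1}$.

**Corollary 1.** *The matrix $W$ gives speedup $n/200$ with $18\kappa\mathcal K$ rounds. Every connected graph has such a matrix with $\mathcal K\le6n^2$. For $\kappa\ge3$ and large $n$, the best fixed weights on a path or ring need $\Theta(\kappa n^2)$ rounds.*

**Proof.** We have $\|W^k\|_F^2/n=1/n+p_k$, where $p_k$ is nonincreasing and $\sum_{k\ge0}p_k=\mathcal K/n$. Put $f=s\mathcal K/n$. After step $t$, apply $W$ exactly $\lfloor tf/H\rfloor-\lfloor(t-1)f/H\rfloor$ times. After step $H$, apply it $\lfloor f\rfloor$ more times. The left side of (3) is at most
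$$\frac2n+p_{\lfloor f\rfloor}+\frac1H\int_0^\infty p_{\lfloor xf/H\rfloor}\,dx\le\frac2n+\frac{2\mathcal K}{nf}\le\frac4s.$$
So Theorem 2 applies with $\Lambda=2\mathcal K/n$.

Now take edge weights $1/(2\max\{d_i,d_j\})$, where $d_i$ is the degree. We use the standard argument for Metropolis walks (Nonaka et al., 2010). The eigenvalues are nonnegative, so $\mathcal K\le\operatorname{tr}(I-W)^\dagger$. This trace is $1/n$ times the sum of the effective resistances over all unordered pairs. Degrees along a shortest path sum to at most $3n$, so each resistance is at most $12n$. Hence $\mathcal K\le6n^2$. The lower bound is Theorem 1. ∎

### 3.2 Varying Weights

Let $N_0=n$. For $k\ge1$, let $N_k$ be the least number of balls of radius $2^k$ that cover $\mathcal G$. Let $K_s$ be the least $k$ with $N_k\le n/s$, and define
$$\Gamma(s)=\frac1n\Big(\sum_{k=1}^{K_s}\sqrt{2^kN_{k-1}}\Big)^2.$$

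**Theorem 3.** *On every connected graph, Theorem 2 applies with $\Lambda=4\Gamma(s)\le16\log_2^2(4s)$. On a path or ring, it applies with $\Lambda=16\log_2^2(4s)$ using only symmetric matrices in which each agent has at most one partner.*

**Proof.** *Averaging at one level.* Grow a breadth-first forest from the $N_k$ centers. Its depth is at most $2^k$. Working upward, each node computes the mean of its subtree as a convex combination of its own vector and its children's vectors. Working downward, each node then copies its parent. This *level-$k$ operation* costs at most $2^{k+1}$ rounds. Its matrix is a doubly stochastic orthogonal projection of rank $N_k$.

*The cycle.* For $1\le k\le K_s$, put
$$f_k=s\sqrt{\frac{\Gamma(s)N_{k-1}}{n2^k}}.$$
Perform level $k$ after each step whose index is a multiple of $\lceil H/f_k\rceil$. These operations cost at most $\sum_k2^{k+1}f_k=2s\Gamma(s)$. If $K_s\ge1$, perform level $K_s$ once more at the end. Since $N_{K_s-1}>n/s$, this also costs at most $2s\Gamma(s)$.

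A product of contractions containing a level-$k$ operation has squared Frobenius norm at most $N_k$. Considering the smallest missing level gives
$$\chi(t,u)\le\frac1s+\sum_{k=1}^{K_s}\frac{N_{k-1}}n\,\mathbf 1\{P_t,\dots,P_{u-1}\text{ contain no level }k\}.$$
For fixed $t$, the $k$th indicator is nonzero for at most $H/f_k$ values of $u>t$. Also $\chi(t,H+1)\le1/s$. So the left side of (3) is at most $2/s+\sum_kN_{k-1}/(nf_k)\le3/s$. Since $\Gamma$ is nondecreasing, $\Lambda=4\Gamma(s)$ works for every $s_0\le s$.

*The size of $\Gamma$.* Take a maximal set of nodes at pairwise distances greater than $2^k$. Their balls of radius $2^k$ cover the graph, and their balls of radius $2^{k-1}$ are disjoint. If there are at least two centers, each smaller ball has more than $2^{k-1}$ nodes. Hence $N_k\le\max\{1,n/2^{k-1}\}$. It follows that $K_s\le\log_2(4s)$ and that $2^kN_{k-1}\le4n$ for $k\le K_s$.

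*Symmetric weights.* On a path, which a ring contains, use intervals of at most $2^k$ nodes as the level-$k$ cells. Their number $\lceil n/2^k\rceil$ obeys the same bound as $N_k$. It remains to average $\ell$ consecutive nodes in at most $2\ell$ rounds.

Let $O_i$ act on nodes $i-1$ and $i$, each keeping weight $1/i$ and taking weight $1-1/i$ from the other. If nodes $1,\dots,j-1$ agree, then the sweep $O_j,O_{j-1},\dots,O_2$ makes nodes $1,\dots,j$ agree. Run the sweeps $j=2,\dots,\ell$, placing $O_i$ of sweep $j$ in round $2j-i-1$. Simultaneous operations are disjoint, and overlapping operations keep their order. ∎

To treat vertex-transitive graphs, we use the following part of a theorem of DeVos and Mohar (2011).

> Let $\mathcal G$ be connected and vertex-transitive. Let $A$ be a nonempty connected set of at most $n/2$ nodes with exactly $k$ neighbors outside $A$, and suppose $D\ge31(k+1)^2$. Then either $|A|\le2k^3+k^2$, or there are integers $p,q$ with $pq\le k/2$ and a cyclically ordered partition of the nodes into blocks of size $p$ such that every edge joins blocks at cyclic distance at most $q$.

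**Corollary 2.** *Let $\kappa\ge3$ and let $n$ be sufficiently large.*

1. *Every connected graph satisfies $\kappa n\lesssim R^*(\mathcal G)\lesssim\kappa n\log^2n$. The path and ring attain the upper order.*
2. *Every connected vertex-transitive graph satisfies $R^*(\mathcal G)=\Theta(\kappa(n+D\log^2D))$.*
3. *On a path or ring, for $C_0\le s\le n/200$ and large $T$, the best balanced schedule with speedup $s$ uses $\Theta(\kappa s\log^2s)$ rounds.*

**Proof.** Parts 1 and 3 combine Theorems 1–3.

For part 2, let $V(r)$ be the size of a ball of radius $r$. Suppose $V(r)\le n/2$, and put $k=V(r+1)-V(r)$. In the cyclic case of the quoted theorem, interleaving the two halves of the cycle gives $b\le3pq\le2k$. So one of the following holds:
$$D<31(k+1)^2,\qquad V(r)\le3k^3,\qquad b\le2k.$$
Both $D$ and $V(r)$ are at least $r+1$. Thus $k\gtrsim\min\{(r+1)^{1/3},b\}$. Summing gives $V(r)\gtrsim\min\{n,r^{4/3},br\}$ for all $r\ge1$.

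The packing argument above gives $N_j\le n/V(2^{j-1})$. Therefore $2^jN_{j-1}\lesssim2^j+n2^{-j/3}+n/b$, and
$$n\Gamma(n)\lesssim n+\frac nb\log^2n.$$
This matches Theorem 1, so $R^*(\mathcal G)=\Theta(\kappa(n+(n/b)\log^2n))$.

Since $n-1\le bD$, we have $(n/b)\log^2n\le2D\log^2n\lesssim n+D\log^2D$. The last step follows by treating $D\le\sqrt n$ and $D>\sqrt n$ separately. Conversely, covering a geodesic of length $D$ requires $N_{j-1}\ge D/2^{j+1}$, and $2^{K_n+1}\ge D$. Hence $n\Gamma(n)\gtrsim D\log^2D$, and the two expressions have the same order. ∎

A vertex-transitive network therefore matches the complete graph, up to constants, exactly when $D=O(n/\log^2n)$.

### 3.3 Consensus under Persistent Noise

The schedules above pause gradient steps during communication. The order $\log^2n$ remains optimal when noise enters in every round. Consider
$$x^{t+1}=W_tx^t+\xi^t,\qquad x^0=0,$$
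with doubly stochastic mixing matrices and independent centered noise coordinates of unit variance. Define the steady-state disagreement
$$\delta=\limsup_{\tau\to\infty}\frac1{n\tau}\sum_{t=1}^\tau\mathbb E\|(I-J)x^t\|^2.$$
A fixed symmetric matrix gives $\delta=\mathcal K/n$, which is of order at least $n$ on a path.

**Theorem 4.** *For $n\ge2$, every sequence of doubly stochastic mixing matrices has $\delta\gtrsim(\log^2n)/b$. On a path or ring with $n=2^K$, some periodic sequence of pairwise swaps and averages has $\delta\le275K^2$.*

## 4 Conclusion

We determined the worst-case number of rounds that Decentralized Local SGD needs for linear speedup, and its order on every vertex-transitive network. The bounds are tight in both $n$ and $\kappa$.

For an individual graph without symmetry, our bounds can still differ by a factor of up to $\log^2n$. The lower bound also assumes nonnegative weights, a common step-size of at most $1/L$, and an output formed from the final iterates. Signed weights, agent-dependent step-sizes and heterogeneous objectives are not covered.

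## 5 Auxiliary Results and Proofs

### The recrossing inequality

Let $Z'$ be an independent copy of $Z$. An *observation* at time $t$ is the sign of $Z_t-Z'_t$. Ties are broken by a fresh fair coin at every observation, even when observation times coincide. Put $c_0=1/(64e^4)$.

**Lemma 3.** *Let $o_1,o_2,o_3$ be observations at times $t\le u\le v$. Then*
$$\mathbb P(o_1=o_3\ne o_2)\ge c_0\,e^{\mathcal I(t,v)-\mathcal I(t,u)-\mathcal I(u,v)},\qquad\mathbb P(o_1\ne o_2)\ge c_0\,e^{-\mathcal I(t,u)}.$$

**Proof.** Given $Z_u=x$ and $Z'_u=x'$, the three observations are independent by the Markov property. Let $\alpha(x,x')$ be the conditional probability of the less likely value of $o_1$. Define $\beta(x,x')$ in the same way for $o_3$. Then
$$\mathbb P(o_1=o_3\ne o_2)\ge\sum_{x,x'}\pi_u(x)\pi_u(x')\,\alpha(x,x')\beta(x,x').\tag{4}$$
Define
$$f(x,y)=\min\{\mathbb P(Z_t\ge y\mid Z_u=x),\ \mathbb P(Z_t\le y\mid Z_u=x)\}.$$
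Considering the events $Z_t\ge y\ge Z_t'$ and $Z_t\le y\le Z_t'$ shows that $\alpha(x,x')\ge\frac12f(x,y)f(x',y)$ for every $y$. Also $\mathbb P(f(Z_u,Z_t)\le\varepsilon)\le2\varepsilon$, which gives $\mathbb E\log f(Z_u,Z_t)\ge-1-\log2$. The same statements hold for $\beta$, with $v$ in place of $t$.

Now draw $(Z_t,Z_v)$. Given this pair, draw $X$ and $X'$ independently from the conditional law of $Z_u$. Both $(X,Z_t)$ and $(X',Z_t)$ have the law of $(Z_u,Z_t)$. Taking $y=Z_t$ for $\alpha$ and $y=Z_v$ for $\beta$ yields
$$\mathbb E\log\big(\alpha(X,X')\beta(X,X')\big)\ge-4-6\log2=\log c_0.$$
Let $\nu$ be the law of $(X,X')$. By Jensen's inequality, the sum in (4) is at least
$$\mathbb E\Big[\frac{\pi_u(X)\pi_u(X')}{\nu(X,X')}\,\alpha\beta\Big]\ge c_0\,e^{-I(X;X')}.$$
Data processing and the Markov property give
$$I(X;X')\le I\big(Z_u;(Z_t,Z_v)\big)=\mathcal I(t,u)+\mathcal I(u,v)-\mathcal I(t,v).$$
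This proves the first bound. For the second, omit $\beta$ and $Z_v$ throughout. ∎

### Proof of Lemma 2

**Part 1.** The indices split into at most $r+1$ runs within which $\Phi=I$. If their lengths are $m_j$, the left side of (2) is at least $\frac2{3m}\sum_jm_j^{3/2}\ge\frac23\sqrt{m/(r+1)}$.

**Part 2.** Divide the first $m'=2^K\lfloor m/2^K\rfloor$ indices into $2^K$ equal consecutive groups. The terms $a'=a$ in (2) imply $m\ge\omega\ge2^K$, so $m'\ge m/2$. For $0\le j<2^K$, let $\tau_j$ be the first time in group $j$, and put $\tau_{2^K}=t_m$.

At level $k\in\{0,\dots,K\}$, the groups form $2^k$ dyadic intervals, with endpoints among the $\tau_j$. Let $I_k$ be the average, over these intervals, of the mutual information between their endpoints. Put
$$y_k=2^ke^{-I_k}.$$
We will bound both $\sum_k1/y_k$ and $\sum_ky_k$.

*The sum of reciprocals.* Choose $a$ uniformly from $[m']$. For $k<K$, if $a$ lies in the right half of its level-$k$ interval, let $e_k$ be the sum of $\|\Phi_{t_a,t_{a'}}(Z_{t_a},\cdot)\|^2$ over $a'$ in the left half. Otherwise let $e_k=0$. For a given $a$, these left halves are disjoint.

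Write $\mathsf H$ for Shannon entropy. Jensen's inequality gives
$$\mathbb E\log\|\Phi_{t,u}(Z_t,\cdot)\|^2\ge-\mathsf H(Z_u\mid Z_t)\ge\mathcal I(u,t)-\log n.$$
Mutual information can only increase when a time interval shrinks. By concavity of the logarithm, conditional on $a$ lying in a right half,
$$\mathbb E\log e_k\ge\log(m'2^{-k-1})+I_k-\log n.$$
That event has probability $1/2$. Hence, unconditionally, $(\mathbb E\sqrt{e_k})^2\ge m/(16ny_k)$. Convexity of the Euclidean norm and (2) give
$$\sum_k(\mathbb E\sqrt{e_k})^2\le\Big(\mathbb E\sqrt{\textstyle\sum_ke_k}\Big)^2\le\frac{4m}\omega.$$
Therefore
$$\sum_{k<K}\frac1{y_k}\le\frac{64n}\omega.\tag{5}$$

*The direct sum.* Make one observation at each of $\tau_0,\dots,\tau_{2^K}$. Let $d_k$ be the expected number of level-$k$ intervals whose endpoint observations differ. Splitting an interval increases this count by two if the middle observation differs from both ends. Otherwise it leaves the count unchanged. Lemma 3 and Jensen's inequality yield
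$$d_{k+1}-d_k\ge2c_0\,2^ke^{I_k-2I_{k+1}}=\frac{c_0}2\,\frac{y_{k+1}^2}{y_k}\ge\frac{c_0}2(2y_{k+1}-y_k).$$
Lemma 3 also gives $d_0\ge c_0y_0$. Summing, we obtain $d_K\ge\frac{c_0}2\sum_{k\le K}y_k$.

Suppose $[\tau_j,\tau_{j+1})$ contains $r_j$ rounds. Its endpoint observations can differ only if $|Z_{\tau_j}-Z'_{\tau_j}|\le2br_j$. By Cauchy–Schwarz, this has probability at most $(4br_j+1)\|\pi_{\tau_j}\|^2$. Thus
$$\sum_{k\le K}y_k\le\frac{2h}{c_0n}(4br+2^K).\tag{6}$$
Again by Cauchy–Schwarz, the product of the left sides of (5) and (6) is at least $K^2$. This proves part 2.

**Part 3.** Let $x=(1,\dots,n)^\top$. From a uniform start, the mean squared displacement after $r$ steps of $W$ is
$$\frac2nx^\top(I-W^r)x\le\frac{2r}nx^\top(I-W)x\le rb^2.$$
So for at least half of the starting nodes $i$, the walk ends within $2b\sqrt r$ of $i$ with probability at least $1/2$. For these nodes and all $k\le r$,
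$$\|W^k(i,\cdot)\|^2\ge\|W^r(i,\cdot)\|^2\ge\frac1{4(4b\sqrt r+1)}.$$
Substitution in (2) gives $4b\sqrt r+1\ge\omega/36$. ∎

### Proof of Lemma 1

**The instance.** Let $\ell=L/3\ge\mu$. Write a point of $\mathbb R^3$ as $(z,U/\sqrt\ell,Y/\sqrt\mu)$, put $S=U+Y$, and define
$$F=\frac\mu2z^2+\frac12\big(U^2+Y^2+S_+^2\big).$$
This function is $\mu$-strongly convex, has smoothness at most $2\ell+\mu\le L$, and is minimized at $0$. Start at $(\Delta,0,0)$. Add independent $\mathcal N(0,\sigma^2/2)$ noises to the first two gradient coordinates. If $\xi$ denotes the second noise, a gradient step acts by
$$U\leftarrow U-\eta\ell(U+S_+)-\eta\sqrt\ell\,\xi,\qquad Y\leftarrow Y-\eta\mu(Y+S_+).$$
Write $\langle\cdot\rangle_t$ for the $\pi_t$-weighted average over agents at time $t$. Since $\pi_t=\pi_{t+1}W_t$, mixing preserves these averages. Put $\alpha_t=\mu\eta_t\le1/\kappa$ and $\gamma_t=\prod_{u=t}^{T-1}(1-\alpha_u)$.

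**Step 1: the final window.** The first coordinate of the output satisfies
$$\mathbb E\hat z^2=\gamma_0^2\Delta^2+\frac{\sigma^2}2\sum_t\eta_t^2\gamma_{t+1}^2\|\pi_t\|^2.$$
By (1) and the hypothesis on $\Delta$, we have $\gamma_0\le1/2$. Let $t_0$ be the last time with $\gamma_{t_0}\le1/2$. Then $\gamma_{t_0}\ge1/3$. On $\mathcal T=\{t_0,\dots,T-1\}$ we obtain
$$\frac12\le\sum_{\mathcal T}\alpha_t\le\log3,\qquad\sum_{\mathcal T}\alpha_t^2\|\pi_t\|^2\le\frac8{sT}.\tag{7}$$

**Step 2: fluctuations create bias.** Define
$$\bar U_t=-\mathbb E\langle U\rangle_t,\qquad\bar Y_t=-\mathbb E\langle Y\rangle_t,\qquad p_t=\mathbb E\langle S_+\rangle_t,\qquad q_t=\mathbb E\langle|S|\rangle_t.$$
Then $q_t=2p_t+\bar U_t+\bar Y_t$, and
$$\bar U_{t+1}=(1-\eta_t\ell)\bar U_t+\eta_t\ell p_t,\qquad\bar Y_{t+1}=(1-\alpha_t)\bar Y_t+\alpha_tp_t.$$
Induction gives $0\le\bar U_t/\ell\le\bar Y_t/\mu$. Unrolling the second recursion shows that $\bar Y_t\le3\bar Y_T$ on $\mathcal T$ and $\sum_{\mathcal T}\alpha_tp_t\le2\bar Y_T$. Summing the first recursion gives
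$$\sum_{\mathcal T}\alpha_t\bar U_t\le\frac\mu\ell\bar U_{t_0}+\sum_{\mathcal T}\alpha_tp_t\le5\bar Y_T.$$
Finally, $\bar Y_T^2\le\mu\,\mathbb E\|\hat x\|^2$. Hence
$$\sum_{\mathcal T}\alpha_tq_t\le13\bar Y_T\le\frac{13\sigma}{\sqrt{\mu sT}}.\tag{8}$$

**Step 3: unmixed noise creates fluctuations.** Partition $\mathcal T$ into blocks according to the value of $\lfloor3L\sum_{u=t_0}^{t-1}\eta_u\rfloor$. There are at most $4\kappa$ blocks. In each, the sum of the $\alpha_t$, which we call its *mass*, is at most $2/\kappa$.

Let $u<t$ lie in one block. Decrease $\xi_j^u$ by $\varepsilon>0$ and keep all other noises fixed. This first changes agent $j$'s pair $(U,Y)$ by $\varepsilon\eta_u\sqrt\ell\,(1,0)$. At each later gradient step $v$, each agent's difference is multiplied by a matrix of the form
$$I-\eta_v\begin{pmatrix}\ell(1+\zeta)&\ell\zeta\\ \mu\zeta&\mu(1+\zeta)\end{pmatrix},\qquad\zeta\in[0,1].$$
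Here $\zeta$ is a divided difference of $x\mapsto x_+$. This matrix is within $\eta_vL$ of $I$ in the $\ell_1$ operator norm. Along any sequence of agents between times $u$ and $t$, the product is therefore within $e^{1/3}-1<1/2$ of $I$. Summing over these sequences with their nonnegative mixing weights shows that $S_i^t$ increases by at least $\varepsilon w_{u,j}$, where
$$w_{u,j}=\tfrac12\eta_u\sqrt\ell\,\Phi_{t,u}(i,j).$$

Let $w$ collect these coefficients over all $j$ and all $u<t$ in the block. If $w\neq0$, condition on all noise orthogonal to $w$. Then $S_i^t$ is a continuous increasing function, with slope at least $\|w\|$, of a single $\mathcal N(0,\sigma^2/2)$ variable. A median minimizes absolute deviation, so $\mathbb E|S_i^t|\ge\sigma\|w\|/\sqrt\pi$.

Define
$$\nu_t=\mathbb E\Big[\Big(\sum_{u<t\text{ in the block of }t}\alpha_u^2\|\Phi_{t,u}(Z_t,\cdot)\|^2\Big)^{1/2}\Big].$$
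We have shown that $q_t\ge\frac\sigma7\sqrt{\kappa/\mu}\,\nu_t$. By (8),
$$\sum_{\mathcal T}\alpha_t\nu_t\le\frac{91}{\sqrt{\kappa sT}}.\tag{9}$$

**Step 4: selecting the times.** Call $t\in\mathcal T$ *good* if
$$\alpha_t\ge\frac1{16T},\qquad\alpha_t\|\pi_t\|^2\le\frac{128}{sT},\qquad\nu_t\le\frac{16\cdot91}{\sqrt{\kappa sT}}.$$
By $|\mathcal T|\le T$, (7) and (9), each condition fails on a set of mass at most $1/16$. So the good times have mass at least $1/4$. Each good time satisfies $\|\pi_t\|^2\le2048/s$. Since $\|\pi_t\|^2\ge1/n$, it also satisfies $\alpha_t\le128n/(sT)$.

Blocks whose good mass is below $1/(32\kappa)$ account for at most $1/8$ of good mass. There are therefore at least $\kappa/16$ other blocks, and one of them contains at most $16R/\kappa$ rounds.

List the good times of this block in order, repeating $t$ exactly $k_t=\lfloor16T\alpha_t\rfloor$ times. Then
$$8T\alpha_t\le k_t\le(16T\alpha_t)^2.$$
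The list has length $m\ge T/(4\kappa)\ge n/4$, and so $k_t\le2048n/s\lesssim m/s$. The summand of (2) for an index with $t_a=t$ is at most
$$\sqrt{k_t}+16T\nu_t\lesssim\sqrt{m/s}+\sqrt{T/(\kappa s)}\lesssim\sqrt{m/s}.$$
This proves the lemma. ∎

### Proof of Theorem 2

**One step.** Let $X$ have the agents' vectors as its rows. For a symmetric doubly stochastic matrix $M$, define
$$Q_M(X)=\frac1n\sum_{i,j}M_{ij}\langle x_i-x^*,x_j-x^*\rangle.$$
Assumption 1 gives
$$\langle\nabla F(x_i),x_j-x^*\rangle\ge F(x_j)-F(x^*)+\frac\mu2\|x_i-x^*\|^2-\frac L2\|x_i-x_j\|^2.$$
Also $\frac1n\sum_{i,j}M_{ij}\|x_i-x_j\|^2=2(Q_I-Q_M)$ and $\|\nabla F(x)\|^2\le2L(F(x)-F(x^*))$. Let $f$ be the agents' average optimality gap and $G$ the matrix of stochastic gradients. Expanding the square gives
$$\mathbb EQ_M(X-\eta G)\le(1-2\eta L)Q_M+(2\eta L-\eta\mu)Q_I-2\eta\big(1-\eta L(1+c)\big)f+\frac{\eta^2\sigma^2}n\operatorname{tr}M.$$
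Take $H\ge1+c$ and $\eta=1/(2LH)$. Put $\theta=(2\eta L-\eta\mu)/(1-\eta\mu)\in[0,1/H]$. Then
$$\mathbb EQ_M(X-\eta G)\le(1-\eta\mu)\,Q_{(1-\theta)M+\theta I}(X)+\frac{\eta^2\sigma^2}n\operatorname{tr}M.\tag{10}$$

**One cycle.** Take $H$ such steps, applying the matrix $P_t$ of an $s_0$-cycle after step $t$. Each factor of $P_t$ is executed as an iteration with step-size zero. Define backward
$$M_{H+1}=I,\qquad M_t'=P_t^\top M_{t+1}P_t,\qquad M_t=(1-\theta)M_t'+\theta I.$$
These matrices are symmetric and doubly stochastic. Unrolling the recursion and using (3) gives $\operatorname{tr}M_t'/n\le4/s_0$. Apply (10) with $M=M'_t$ at each step, and use $M_1\preceq I$. The values $E$ and $E^+$ of $\mathbb EQ_I$ before and after the cycle satisfy
$$E^+\le e^{-1/(2\kappa)}E+\frac{\sigma^2}{L^2Hs_0}.\tag{11}$$
For $s_0<1$, the same bound holds without communication, since $P_t=I$ satisfies (3).

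**The schedule.** Put $\lambda=e^{-1/(8\kappa)}$ and $\bar H=T(1-\lambda)/4$. Note that $1-\lambda\ge1/(9\kappa)$ and $1-\lambda^2\ge1/(5\kappa)$. Let $j_*$ be the least $j\ge0$ with $\bar H\lambda^j<1+c$.

For $j=j_*-1,\dots,0$, run a cycle with $H=\lceil\bar H\lambda^j\rceil$ and $s_0=s\lambda^j$. This uses at most $T/2$ gradient steps and at most $9\kappa\Lambda s\le T/2$ rounds. Leave the remaining iterations idle. By (11), the final error is at most
$$\lambda^{4j_*}\Delta^2+\frac{\sigma^2}{L^2\bar Hs}\sum_{j\ge0}\lambda^{2j}\le\Big(\frac{36\kappa(1+c)}T\Big)^4\Delta^2+\frac{180\sigma^2}{\mu^2sT}.\qquad∎$$

### Proof of Theorem 4

The disagreement at time $t$ equals $\sum_{u=1}^t\psi(u,t)$, where
$$\psi(u,t)=\frac{\|\Phi_{t,u}-J\|_F^2}n=\frac{\|\Phi_{t,u}\|_F^2-1}n.$$
The quantity $\psi$ can only increase when its time interval shrinks.

**Lower bound.** The term $u=t$ gives $\delta\ge1/2$, so we may assume that $n$ is large and $\delta$ is finite. Put $m=\lceil n\delta\rceil$. Some $m$ consecutive times have average disagreement at most $2\delta$. Take $\pi_t$ uniform. By Jensen's inequality, the left side of (2) for these times is at most $\sqrt{2\delta+m/n}\le\sqrt{3m/n}$. Lemma 2, with $\omega=n/3$, $h=1$ and $r\le m$, gives $m\gtrsim n\log^2n/b$.

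**Upper bound.** We construct periodic protocols $\mathcal S_k$ on paths of $m=2^k$ nodes, with disagreement $\delta_k$. In each round, disjoint adjacent pairs swap or average. For periodic protocols the limit defining $\delta$ exists. Start with $\delta_0=0$.

On $2m$ nodes, label the stored values $A_1,\dots,A_m,B_1,\dots,B_m$. Consider the following $2m-1$ layers, in which labels move with their values.

1. For $l=1,\dots,m-1$, swap the adjacent pairs $A_i,B_j$ with $i-j=m-l$. This produces the order $A_1B_1\cdots A_mB_m$.
2. Average each $A_i$ with $B_i$.
3. Undo the swaps.

Throughout, consecutive $A$'s are separated by at most one $B$, and conversely. So one round of $\mathcal S_k$ on the $A$'s can be simulated in three rounds: make the required pairs adjacent, operate, and restore the order. The same holds for the $B$'s.

*Stage* $v$ of $\mathcal S_{k+1}$ applies round $v$ of $\mathcal S_k$ to both families. In every period of $200mK$ stages, $2m-1$ consecutive stages are *slow*: each also executes the next layer above and takes seven rounds. The other stages take one round. Choose the phase of the slow stages uniformly at random, with the corresponding initial labeling.

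In label coordinates, a run of stages acts as $J_2\otimes\Psi$ if it contains an averaging layer, and as $I_2\otimes\Psi$ otherwise. Here $\Psi$ is the corresponding product for $\mathcal S_k$. Thus, between stage boundaries $v\le v'$,
$$\psi_{k+1}(v,v')\le\psi_k(v,v')+\frac1{2m}\mathbf 1\{\text{no averaging layer between }v\text{ and }v'\}.$$
For each $v$, the last term sums over $v'$ to at most $100K$.

Given physical times $u\le t$, round $u$ up and $t$ down to stage boundaries. This gives an upper bound on $\psi(u,t)$, except for the 21 pairs interior to each slow stage, which contribute at most one each. A boundary pair $(v,v')$ arises once, unless the stage before $v$ or after $v'$ is slow. That event has probability at most $1/(50K)$, and the pair then arises at most 49 times. Its expected multiplicity is therefore at most $1+1/K$.

There are at least as many rounds as stages. Hence some phase gives
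$$\delta_{k+1}\le(1+1/K)(\delta_k+100K)+1.$$
Iterating $K$ times yields $\delta_K\le101eK^2\le275K^2$. ∎
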